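# Sampling Designs Which Permit Assessing the Accuracy of Nearest-Neighbor Maps from Their Own Training Plots

Claude

*Autonomous unpublished manuscript*

**Abstract**

A land-cover map is usually made by a classifier trained on field plots, and the same plots are used to judge its accuracy. We ask for which ways of placing the plots this is possible when nothing is assumed about the landscape.

The pixels have distinct feature vectors in $\mathbb R^d$. The classifier is the majority vote of the $k$ nearest plots, with $k$ odd and $d,k$ fixed. The $n$ plots, at most half of the pixels, are drawn by a strongly Rayleigh design with equal inclusion probabilities. Simple random, stratified, ordered pivotal and determinantal designs provide examples.

Take a random unsampled pixel and its $k$ nearest plots. Let $\rho$ be the factor by which including those plots multiplies the inclusion probability of the pixel. We prove that the confusion matrix of the map can be estimated consistently, uniformly over landscapes, if and only if $n\rho\to\infty$ in probability. When this holds, an explicit weighted cross-validation is consistent, although leave-one-out may not be. For $k=1$ and at least three classes we find the minimax error up to factors depending only on $d$.

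**Key words:** remotely sensed data, nearest-neighbor classifiers, confusion matrix, spatial cross-validation, sampling designs, strongly Rayleigh measures, minimax estimation.

**AMS subject classification:** 62D05, 62H30, 62C20

## 1 Introduction

In a forest inventory a satellite registers reflected light for every pixel of an area, while the tree species are recorded on the ground in a few hundred plots. A nearest-neighbor (NN-) classifier gives each remaining pixel a class by comparing its signal with those of the plots. The user of the map needs its confusion matrix: how much pine has been shown as spruce, and so on. A second field survey is expensive, so the matrix is usually estimated from the training plots.

Belyaev (2005) asked how accurately this can be done. He modelled the features as independent given the classes and proposed a resampling method for the deviations of the leave-one-out cross-validated (CV-) estimator. For independent, identically distributed data these deviations are of order at most $n^{-1/2}$ (Rogers and Wagner, 1978). Field plots, however, are often deliberately spread out, and the landscape has spatial structure. A held-out plot then does not have the same kind of neighbors as a typical pixel.

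The remedy is disputed; compare Ploton et al. (2020) with Wadoux et al. (2021). Milà et al. (2022) and Brenning and Suesse (2026) adjust validation to imitate the prediction task. Burt et al. (2025) prove consistency for a predictor built without the validation data, under a Lipschitz condition. Young (2026) and the preprint arXiv:2612.07170 study minimax questions for dependent data, and Fattorini et al. (2022) study NN-interpolation under a sampling design.

We take the landscape to be fixed and arbitrary, so that only the design is random. In this setting Chen et al. (2020) used semidefinite programming to find nearly best weighted averages for estimating means; see also Aronow and Lopatto (2026). The error of a map trained on the sample is a nonlinear and random target. We know of no earlier necessary and sufficient condition on the design for estimating it.

Theorem 1 gives such a condition under the assumptions listed in the abstract. It involves only the raster and the design, so it can be examined before any field work. The main point is necessity, which holds for all estimators, whether or not they are unbiased or based on cross-validation.

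Section 2 describes the designs. Section 3 introduces NN-maps and the index $\omega$ which governs the problem. Section 4 contains the two theorems and their proofs. Section 5 works out stratified and determinantal examples, and Section 6 discusses the limits of the results.

## 2 Sampling designs and training sets

Let $U$ be a set of $N$ pixels. Pixel $u$ has a known feature vector $\mathbf x_u$ and an unknown class $y_u\in\mathcal K_0=\{1,\dots,k_0\}$, $k_0\ge2$. Features may include geographic coordinates. We call $y=(y_u)$ the *landscape*.

A *design* is the law of a random set $S\subset U$ of $n$ plots. The training set consists of $S$ and the classes $y_S$. For a set $J$ put $\pi(J)=\mathrm P(J\subset S)$. We use the same notation for tuples, with $\pi=0$ if an entry is repeated.

**Definition 1.** *A real polynomial is stable if it does not vanish when all its variables have positive imaginary parts. A design is strongly Rayleigh (SR) if $\mathrm E\prod_{u\in S}z_u$ is stable.*

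Simple random, stratified and determinantal designs are SR (Borcea et al., 2009; Loonis and Mary, 2019). So is pivotal sampling in a fixed order (Brändén and Jonasson, 2012).

**Assumption A1.** *The design is SR, $n\ge k+1$, and $\pi(u)=p:=n/N\le1/2$ for all $u$.*

**Assumption A2.** *The vectors $\mathbf x_u$ are distinct points of Euclidean space $\mathbb R^d$.*

Throughout, $c$ and $C$ are positive constants which depend only on $d$ and $k$ and may change from place to place. We use four published facts about SR designs of fixed size.

**(P1)** The law of $S\setminus J$ given $J\subset S$ is SR, and the inclusion indicators of an SR design are negatively associated (Borcea et al., 2009). In particular, for $J\subset A$ and $u\notin A$,
$$\mathrm P(u\in S\mid A\subset S)\le \mathrm P(u\in S\mid J\subset S)\le \pi(u).\tag{1}$$
Also, the number $X$ of plots in any fixed set satisfies $\operatorname{Var}X\le \mathrm EX$ and $\mathrm Ee^{-X}\le e^{-\mathrm EX/2}$.

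**(P2)** The chain which deletes a uniformly chosen plot and redraws it from its conditional law has spectral gap at least $1/n$ (Anari et al., 2019, Theorem 1.1). Hence, for any functions $G$ on $n$-sets and $G'$ on $(n-1)$-sets,
$$\operatorname{Var}G(S)\le \mathrm E\sum_{v\in S}\big(G(S)-G'(S\setminus v)\big)^2.\tag{2}$$

**(P3)** A derivative of a stable polynomial in a nonnegative direction is stable or zero. A multiaffine stable $f$ satisfies $\partial_uf\,\partial_vf\ge f\,\partial_u\partial_vf$ at all real points (Brändén, 2007).

**(P4)** The symmetric exclusion process preserves the SR property (Borcea et al., 2009). Thus every SR design is a limit of SR designs giving positive probability to all $n$-sets.

The next two lemmas hold for every SR design of size $n\ge k+1$.

**Lemma 1.** *Let $G=\sum_{\mathbf v}w(\mathbf v)\mathrm I(\mathbf v\subset S)$, summed over $j$-tuples of distinct pixels, $j\le n$. Put $m(J)=\sum_{\mathbf v\supset J}\pi(\mathbf v)w(\mathbf v)$. Then, with $0/0=0$,*
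$$\operatorname{Var}G\le\sum_{1\le|J|\le j}|J|!\,\frac{m(J)^2}{\pi(J)}.$$

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Let $G_v$ collect the terms containing $v$. By (2),
$$\operatorname{Var}G\le\sum_v\pi(v)\,\mathrm E[G_v^2\mid v\in S]=\sum_v\frac{m(v)^2}{\pi(v)}+\sum_v\pi(v)\operatorname{Var}(G_v\mid v\in S).$$
Given $v\in S$, the statistic $G_v$ has the same form with order $j-1$. Its coefficients $\pi(J)$ and $m(J)$ are $\pi(J\cup v)/\pi(v)$ and $m(J\cup v)/\pi(v)$. Apply the induction hypothesis and sum over $v$. ∎

The second lemma says that among any $k+2$ pixels, one can always be replaced by one of the others at a bounded cost. The maximizing choice in its proof comes from core-sets for determinants (Mahabadi et al., 2019). Closely related exchange inequalities are proved by Anari et al. (2021).

**Lemma 2.** *Every set $W$ of $k+2$ pixels contains a pixel $w$ such that, for all $k$-tuples $A$,*
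$$\pi(w,A)\le(k+1)^2\max_{b\in W\setminus w}\pi(b,A).$$

*Proof.* There are finitely many choices of $w$, so by (P4) we may assume that all $n$-sets have positive probability. Choose $w$ to maximize $\pi(W\setminus w)$ and put $B=W\setminus w$. We may assume that $A$ has distinct entries and does not contain $w$. Let $j=|A\setminus B|$, so that $|B\setminus A|=j+1$.

The polynomial $\sum_{|J|=k+1}\pi(J)\prod_{u\in J}z_u$ is proportional to $(\sum_u\partial_u)^{n-k-1}\mathrm E\prod_{u\in S}z_u$, so it is stable. Let $f$ be its derivative with respect to all variables in $A\cap B$. Set the variables equal to $1$ on $B\setminus A$, to $t\ge0$ on $A\setminus B$, and to $0$ elsewhere. Denote the resulting values of $f$ and $\partial_wf$ by $P_0(t)$ and $P_1(t)$.

By (P3), $P_0'P_1\ge P_0P_1'$, so $P_1/P_0$ is nonincreasing. Both polynomials have degree $j$. Comparing the ratio at infinity with the ratio at zero gives
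$$\frac{\pi(w,A)}{\sum_{b\in B\setminus A}\pi(b,A)}\le\frac{\sum_{b\in B\setminus A}\pi(W\setminus b)}{\pi(B)}\le k+1.\qquad∎$$

## 3 Nearest neighbor maps and their characteristics

From now on A1 and A2 are in force. For $u\notin S$ let $A_u$ be the ordered tuple of the $k$ plots nearest to $u$ in feature space. Ties are broken by a fixed order of the pixels. As in Belyaev (2005), a $k$NN-classifier gives $u$ the class $g_k(y_{A_u})$, where $g_k:\mathcal K_0^k\to\mathcal K_0$.

**Definition 2.** *A score is a function $\varphi:\mathcal K_0^{k+1}\to\{0,1\}$. Its value on the map is*
$$F=F(S,y)=\frac1{N-n}\sum_{u\notin S}\varphi(y_u,y_{A_u}).$$
*The score has full degree if there are two classes, coded $\pm1$, for which*
$$\kappa:=2^{-k-1}\sum_{\eta\in\{\pm1\}^{k+1}}\varphi(\eta)\,\eta_0\eta_1\cdots\eta_k\ne0.$$

In that case $2^{-k-1}\le|\kappa|\le1$.

The scores $\mathrm I(y_u=r,\ g_k(y_{A_u})=s)$ give the entries $F_{rs}$ of the confusion matrix as shares of area. Dividing by the row sums gives the cross-classification frequencies.

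For a majority vote with $k$ odd, every entry has full degree, and so does the overall error rate. Indeed, the top Fourier coefficient of the two-class majority function is $\pm2^{1-k}\binom{k-1}{(k-1)/2}$. The rule for ties among three or more classes is irrelevant.

An *estimator* $T$ is any function of $(S,y_S)$. It may use the whole raster and the design. The *minimax error* is
$$R=\inf_T\max_y\big(\mathrm E\,(T-F)^2\big)^{1/2}.$$
The target $F$ is the accuracy of the map actually produced from $S$.

Draw $S$ and then a uniform pixel $u\notin S$. Let $Q$ be the law of $\mathbf v=(u,A_u)$. Under $Q$ the pixel $u$ is uniform on $U$, and by (1)
$$Q(u,A)\le\frac{2\pi(A)}N\le\frac{2p^k}N.\tag{3}$$

**Definition 3.** *Put*
$$\rho(u,A)=\frac{\mathrm P(u\in S\mid A\subset S)}{\mathrm P(u\in S)},\qquad \omega=\mathrm E_Q\min\Big\{1,\frac1{n\rho}\Big\}.$$

By (1), $0\le\rho\le1$, so $1/n\le\omega\le1$. Along a sequence of rasters and designs, $\omega\to0$ if and only if $n\rho\to\infty$ in $Q$-probability.

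We need two geometric lemmas. Following Stone (1977), divide $\mathbb R^d\setminus\{0\}$ into $C$ cones, within each of which all angles are less than $60^\circ$. For vectors $\mathbf a,\mathbf b$ in one cone,
$$|\mathbf a|\le|\mathbf b|\quad\text{implies}\quad|\mathbf a-\mathbf b|<|\mathbf b|.\tag{4}$$

**Lemma 3.** *Let $V_v$ be the number of $u\notin S$ with $v\in A_u$. If $v\in J$, $|J|\le k$ and $\pi(J)>0$, then $\mathrm E[V_v^2\mid J\subset S]\le C/p^2$. Moreover, $\operatorname{Var}F\le C/n$ for every landscape.*

*Proof.* Place the cones at $\mathbf x_v$ and order the pixels of each by their distance from $\mathbf x_v$. By (4), a cone contributes more than $t$ pixels to $V_v$ only if its first $t$ pixels contain fewer than $k$ plots.

Conditioning on $J\subset S$ raises inclusion probabilities only on $J$ and preserves their total. Hence those $t$ pixels contain on average at least $pt-k$ plots. By (P1), they contain fewer than $k$ with probability at most $e^{k-(pt-k)/2}$. Summing these tails proves the first claim.

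Deleting plot $v$ changes the sum defining $F$ by at most $V_v+1$. Thus (2) gives $\operatorname{Var}F\le 4N^{-2}\cdot Np\cdot C/p^2\le C/n$. ∎

**Lemma 4.** *For $0<\varepsilon\le1$ there is a partition of $U$ into cells of at most $H/p$ pixels, where $1\le H\le C\varepsilon^{-C}$, such that all entries of $\mathbf v$ lie in one cell with $Q$-probability at least $1-\varepsilon/2$.*

*Proof.* We may assume $d\ge2$. Put $\ell=\lceil32k/(\varepsilon p)\rceil$. If $\ell\ge N$, one cell suffices.

Otherwise attach to $u$ the smallest closed ball centered at $\mathbf x_u$ which contains at least $\ell$ feature vectors. By Chebyshev's inequality it contains fewer than $k$ plots with probability at most $\varepsilon/8$. So $A_u$ lies in this ball with $Q$-probability at least $1-\varepsilon/4$.

No point of $\mathbb R^d$ belongs to more than $C\ell$ of the balls. To see this, place the cones at the point and consider the centers of the balls containing it. In each cone, (4) shows that the ball with the farthest center has all the other centers in its interior. The interior contains fewer than $\ell$ feature vectors.

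We use the separator theorem of Miller et al. (1997). For any $m$ balls covering no point more than $L$ times, it gives a sphere which meets at most $CL^{1/d}m^{1-1/d}$ balls and leaves at most $m(d+1)/(d+2)$ balls on each side.

Start with the cell $U$. While a cell has $m>M\ell$ pixels, apply the theorem to its balls and split it according to whether $\mathbf x_u$ is inside the sphere. If $M$ is large enough, each part has at most $m(d+2)/(d+3)$ pixels.

Charge the balls met at this step equally to the $m$ pixels, so each receives at most $C(\ell/m)^{1/d}$. The charges to one pixel are bounded by a geometric series with sum at most $CM^{-1/d}$. For $M=C\varepsilon^{-d}$, at most $\varepsilon N/4$ pixels have their ball met when their cell is split. For every other $u$, all pixels in its ball remain in its cell. ∎

## 4 CV-estimators of confusion matrices and their best possible accuracy

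A tuple $\mathbf v=(u,A)$ of distinct plots is a cross-validation trial, in which plot $u$ is held out and classified by the plots $A$. We weight the trials in the manner of Horvitz and Thompson (1952), omitting those which the design makes too rare:
$$\hat F=\sum_{\mathbf v\subset S}\frac{Q(\mathbf v)}{\pi(\mathbf v)}\,\mathrm I\big(n\rho(\mathbf v)\ge1\big)\,\varphi(y_{\mathbf v}).\tag{5}$$

**Theorem 1.** *Assume A1 and A2.*

*(a) For every score and every landscape, $\mathrm E(\hat F-F)^2\le C\omega$.*

*(b) For every score of full degree, $R\ge c\max\{n^{-1/2},\omega^C\}$.*

*Consequently, for a score of full degree and any sequence of rasters and designs with $d,k$ fixed, $R\to0$ if and only if $n\rho\to\infty$ in $Q$-probability.*

*Proof of (a).* We have $|\mathrm E\hat F-\mathrm EF|\le Q(n\rho<1)\le\omega$. By Lemma 3, $\operatorname{Var}F\le C\omega$. It remains to apply Lemma 1 to $\hat F$.

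Let $Q_0(J)=Q(J\subset A)$. For $u\in J$, let $Q_u(J)$ be the $Q$-mass of the tuples $(u,A)$ with $J\setminus u\subset A$ and $n\rho\ge1$. Then
$$0\le m(J)\le Q_0(J)+\sum_{u\in J}Q_u(J).$$
By Lemma 3, $Q_0(J)\le C\pi(J)/n$. Since $\sum_JQ_0(J)\le2^k$, we obtain $\sum_{J\ne\emptyset}Q_0(J)^2/\pi(J)\le C/n$.

Next, $Q_u(J)\le2\pi(J\setminus u)/N$. For each tuple $\mathbf v$ counted in $Q_u(J)$, inequality (1) gives $\pi(J)\ge p\,\rho(\mathbf v)\,\pi(J\setminus u)$. Therefore
$$\sum_J\sum_{u\in J}\frac{Q_u(J)^2}{\pi(J)}\le2^k\sum_{\mathbf v:\,n\rho\ge1}\frac{2\,Q(\mathbf v)}{n\rho(\mathbf v)}\le2^{k+1}\omega.$$
Thus $\operatorname{Var}\hat F\le C\omega$. ∎

For (b) it is not enough that the relevant tuples are rarely observed, since their scores might be inferred from other tuples. The following lemma overcomes this. It shows that a substantial part of the rare tuples lies in product sets in which *every* tuple is rare.

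**Lemma 5.** *Suppose $Q(\rho\le\tau)\ge\varepsilon>0$, and take the cells of Lemma 4. Each cell $D$ contains disjoint, possibly empty, sets $B_0^D,\dots,B_k^D$ such that the boxes $B^D=B^D_0\times\dots\times B^D_k$ satisfy*
$$\pi(\mathbf v)\le C\tau p^{k+1}\ \text{ for all }\mathbf v\in B^D,\qquad \sum_DQ(B^D)\ge c\,\varepsilon^C.$$

*Proof.* Put $f(\mathbf v)=Q(\mathbf v)\,\mathrm I(\rho(\mathbf v)\le\tau)\,N/(2p^k)$. By (3), $0\le f\le1$. Where $f>0$, the entries of $\mathbf v$ are distinct and $\pi(\mathbf v)\le\tau p^{k+1}$.

Let $q_D=Q(\mathbf v\in D^{k+1},\ \rho\le\tau)$, so that $\sum_Dq_D\ge\varepsilon/2$. Give empty boxes to the cells with $q_D<\varepsilon|D|/(4N)$. The other cells carry mass at least $\varepsilon/4$. In each of them the mean $f_D$ of $f$ over $D^{k+1}$ satisfies
$$f_D=\frac{q_DN}{2p^k|D|^{k+1}}\ge\frac{\varepsilon}{8H^k}.\tag{6}$$

Fix such a cell. Take an array $X_{i,l}$, $0\le i\le k$, $1\le l\le k+2$, of independent uniform pixels of $D$, and put
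$$Z=\prod_{l_0,\dots,l_k=1}^{k+2}f(X_{0,l_0},\dots,X_{k,l_k}).$$
Applying Jensen's inequality once for each row gives $\mathrm EZ\ge f_D^{\,\nu}$, where $\nu=(k+2)^{k+1}$. This is the usual count of complete partite hypergraphs (Erdős, 1964).

Define the *hull* of a list $w_1,\dots,w_{k+1}$ as the set of $w\in D$ such that
$$\pi(w,A)\le(k+1)^2\max_l\pi(w_l,A)\quad\text{for all }k\text{-tuples }A.$$
In every row some entry lies in the hull of the others. This is trivial if two entries coincide, and is Lemma 2 otherwise.

Let $K_i$ be the hull of the first $k+1$ entries of row $i$. Since $Z$ is invariant under permutations within rows,
$$\mathrm E\big[Z\,\mathrm I(X_{i,k+2}\in K_i\text{ for all }i)\big]\ge(k+2)^{-k-1}f_D^{\,\nu}.$$
All factors of $Z$ lie in $[0,1]$. We can therefore fix the first $k+1$ columns so that

- $f(X_{0,l_0},\dots,X_{k,l_k})>0$ whenever all $l_i\le k+1$, and
- the mean of $f\,\mathrm I_{K_0\times\dots\times K_k}$ over $D^{k+1}$ is at least $cf_D^{\,\nu}$.

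Given $\mathbf v\in K_0\times\dots\times K_k$, replace its coordinates one at a time by entries of the fixed columns, using the definition of the hull. The first property then gives $\pi(\mathbf v)\le(k+1)^{2(k+1)}\tau p^{k+1}$.

To make the sides disjoint, color the pixels independently and uniformly with $0,\dots,k$, and let $B_i^D$ be the part of $K_i$ with color $i$. A tuple with distinct entries survives with probability $(k+1)^{-k-1}$. Hence some coloring gives $Q(B^D)\ge c\,q_Df_D^{\,\nu-1}$. Summing over the cells and using (6) completes the proof. ∎

*Proof of Theorem 1(b).* Let $T$ be any estimator and let $R_T$ be its worst-case root mean squared error. The bound $\mathrm E(T-F)^2\le R_T^2$ also holds for a random landscape independent of $S$. We use only the two classes of Definition 2.

*The bound $n^{-1/2}$.* Let the classes be independent signs with mean $\theta$. Write $\varphi(y_u,y_A)=\varphi_0(y_A)+y_u\varphi_1(y_A)$. Then
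$$\mathrm E_\theta[F\mid S,y_S]=G_0+\theta G_1,$$
where $G_i$ is the average of $\varphi_i(y_{A_u})$ over $u\notin S$, and $|G_1|\le1$.

The mean $\mathrm E_\theta G_1$ is a polynomial of degree $k$ with leading coefficient $\kappa$. Thus $\mathrm E_{\theta_0}|G_1|\ge c_1$ for some $|\theta_0|\le1/2$, where $c_1>0$ depends only on $k$.

Take $\theta_1=\theta_0+c/\sqrt n$, with $c$ so small that the two laws of $(S,y_S)$ are within $c_1/2$ in total variation. By Jensen's inequality, $\mathrm E_{\theta_i}|T-G_0-\theta_iG_1|\le R_T$ for $i=0,1$. Integrating the triangle inequality against the minimum of the two laws gives
$$2R_T\ge(\theta_1-\theta_0)\,c_1/2\ge c\,n^{-1/2}.\tag{7}$$

*The bound $\omega^C$.* By the definition of $\omega$, Lemma 5 applies with $\varepsilon=\omega/2$ and $\tau=2/(n\omega)$. Let $\mathcal I(S)$ be the set of cells $D$ for which $S$ meets all $k+1$ sides of $B^D$. Then
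$$\mathrm E|\mathcal I(S)|\le\sum_D|D|^{k+1}\,C\tau p^{k+1}\le Cn\tau H^k\le C\omega^{-C}.\tag{8}$$

Independently for each cell, draw $\eta^D\in\{\pm1\}^{k+1}$ with probabilities $2^{-k-1}(1+\theta_D\chi_D)$, where $\chi_D=\prod_i\eta_i^D$. Give all pixels of $B_i^D$ the class $\eta^D_i$. Give all remaining pixels the class $+1$.

Any $k$ coordinates of $\eta^D$ are independent fair signs, whatever $\theta_D$ is. This has two consequences.

First, $\mathrm E[T\mid S]$ depends only on the $\theta_D$ with $D\in\mathcal I(S)$.

Second, let $h_D(S)$ be the share of pixels $u\notin S$ for which $(u,A_u)$ has one entry in each side of $B^D$, in any order. Then
$$\mathrm E[F\mid S]=\text{const}(S)+\kappa\sum_D\theta_D\,h_D(S).\tag{9}$$
Here $\mathrm Eh_D\ge Q(B^D)$, $\sum_Dh_D\le1$, and $h_D\le|D|/(N-n)\le2H/n$.

Now set all $\theta_D=\theta\in[-1/2,1/2]$ and put
$$\sigma=\sum_{D\in\mathcal I(S)}\frac{\chi_D}{1+\theta\chi_D}.$$
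Given $S$, the terms are independent and centered, with variance at most $4/3$. The first consequence gives $\frac d{d\theta}\mathrm E_\theta T=\mathrm E_\theta[T\sigma]$. Differentiating (9) in the $\theta_D$ with $D\in\mathcal I(S)$ gives
$$\big|\mathrm E_\theta[F\sigma\mid S]\big|=|\kappa|\sum_{D\in\mathcal I(S)}h_D\le\big(2H|\mathcal I(S)|/n\big)^{1/2}.$$
Write $T=(T-F)+F$. The Cauchy–Schwarz inequality, (7) and (8) yield
$$\Big|\frac d{d\theta}\mathrm E_\theta T\Big|\le\big(2R_T+\sqrt{2H/n}\,\big)\big(\mathrm E|\mathcal I(S)|\big)^{1/2}\le C\omega^{-C}R_T.$$

As $\theta$ goes from $-1/2$ to $1/2$, the mean $\mathrm E_\theta F$ changes by at least $|\kappa|\sum_DQ(B^D)\ge c\,\omega^C$. At both endpoints it is within $R_T$ of $\mathrm E_\theta T$. Hence $c\,\omega^C\le(2+C\omega^{-C})R_T$, which proves (b) after enlarging $C$. ∎

Theorem 1 determines the minimax error up to a power. For $k=1$ we can determine its order.

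Let $\Gamma$ be the set of matrices $\Delta_{uv}=\langle a_u,b_v\rangle$, where $a_u,b_v$ are vectors of length at most one in a Euclidean space of any dimension. This set is compact, convex and symmetric about zero. Write $\langle Q,\Delta\rangle=\sum_{u,v}Q(u,v)\Delta_{uv}$ and $\|\Delta\|^2=\sum_{u,v}\pi(u,v)\Delta_{uv}^2$. Put
$$\delta=\max\{\langle Q,\Delta\rangle:\ \Delta\in\Gamma,\ \|\Delta\|\le1\}.\tag{10}$$
This is a semidefinite program built from the raster and the design.

**Theorem 2.** *Assume A1, A2, $k=1$ and $k_0\ge3$. For every off-diagonal entry $F_{rs}$,*
$$c\,(\delta+n^{-1/2})\le R\le C\,(\delta+n^{-1/2}).$$
*There are weights $W'_{uv}$, depending only on the raster and the design, for which the CV-estimators $\sum_{u\ne v\in S}W'_{uv}\mathrm I(y_u=r,y_v=s)$ attain the upper bound for all entries, including the diagonal ones.*

*Proof of the upper bound.* Let $\pi\circ W$ be the matrix with entries $\pi(u,v)W_{uv}$. By the minimax theorem,
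$$\min_W\Big\{\max_{\Delta\in\Gamma}\langle Q-\pi\circ W,\Delta\rangle+\|W\|\Big\}=\delta.$$
Take a minimizer and put $Z=Q-\pi\circ W$. Then $\|W\|\le\delta$ and $\max_\Gamma\langle Z,\Delta\rangle\le\delta$.

The elements of $\Gamma$ are the off-diagonal blocks of positive semidefinite matrices with diagonal at most one. Semidefinite duality therefore gives $\lambda_u,\mu_v\ge0$, with $\sum\lambda_u+\sum\mu_v\le2\delta$, such that for all real vectors $a,b$,
$$|a^{\top}Zb|\le\Big(\sum_u\lambda_ua_u^2\Big)^{1/2}\Big(\sum_v\mu_vb_v^2\Big)^{1/2}.\tag{11}$$

Set to zero the rows with $\lambda_u>\delta p$ and the columns with $\mu_v>\delta p$, and call the resulting matrices $W',Q',Z'$. At most $2/p$ rows and columns are affected. Every row sum of $Q$ is $1/N$, and by Lemma 3 every column sum is at most $C/N$. So the deleted $Q$-mass is at most $C/n$.

Let $\alpha,\beta$ be the indicator vectors of classes $r,s$, and put $M=\pi\circ W'=Q'-Z'$. The bias of the estimator has absolute value $|\alpha^\top(Q-M)\beta|\le\delta+C/n$. By Lemma 1 its variance is at most
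$$4\|W'\|^2+\frac2p\big(|M\beta|^2+|M^\top\alpha|^2\big).$$
By (11), $|Z'\beta|^2\le2p\delta^2$, while $|Q'\beta|^2\le C/N$. The same bounds hold for the transposes applied to $\alpha$. Thus the variance is at most $C(\delta^2+1/n)$. Together with $\operatorname{Var}F\le C/n$, this proves the upper bound.

*Proof of the lower bound.* By (7) it suffices to prove $R_T\ge c\delta$. We adapt the classical argument for Grothendieck's inequality (Grothendieck, 1953) to construct a random landscape.

Let $\Delta$ attain (10). By adding orthogonal coordinates we may take its vectors to have length one. For $0\le t\le1$, let $(\xi_u,\zeta_v)$ be a centered Gaussian family with
$$\mathrm E\xi_u\xi_v=\langle a_u,a_v\rangle,\qquad \mathrm E\zeta_u\zeta_v=\langle b_u,b_v\rangle,\qquad \mathrm E\xi_u\zeta_v=t\Delta_{uv}.$$
Given this family, draw the classes independently. Pixel $u$ has class $r$ with probability $\alpha_u=\frac13+\frac1{12}\sin\xi_u$, class $s$ with probability $\beta_u=\frac13+\frac1{12}\sin\zeta_u$, and a fixed third class $o$ otherwise.

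The entrywise powers $\pm\Delta^j$ are feasible in (10), as tensor powers of the vectors show. Since $\mathrm E\sin\xi_u\sin\zeta_v=e^{-1}\sinh(t\Delta_{uv})$, we obtain
$$\mathrm E_1F-\mathrm E_0F=\frac{\langle Q,\sinh\Delta\rangle}{144e}\ge\frac{(2-\sinh1)\,\delta}{144e},\tag{12}$$
where $\sinh$ acts entrywise.

The derivatives of the log-likelihood in $\alpha_u$ and $\beta_u$ are
$$\sigma_u=\frac{\mathrm I(y_u=r)}{\alpha_u}-\frac{\mathrm I(y_u=o)}{1-\alpha_u-\beta_u},\qquad \sigma'_u=\frac{\mathrm I(y_u=s)}{\beta_u}-\frac{\mathrm I(y_u=o)}{1-\alpha_u-\beta_u}.$$
They are conditionally centered and bounded by $6$. The function $\mathrm E[T\mid S,\xi,\zeta]$ involves only pixels in $S$ and is affine in each pair $(\alpha_u,\beta_u)$. Gaussian interpolation therefore gives
$$\frac d{dt}\mathrm E_tT=\frac{\mathrm E_t[T\Sigma]}{144},\qquad \Sigma=\sum_{u\ne v\in S}\Delta_{uv}\cos\xi_u\cos\zeta_v\,\sigma_u\sigma'_v.$$

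Each term of $F$ involves the class of only one plot, so $\mathrm E_t[F\Sigma]=0$. Terms of $\Sigma$ belonging to different unordered pairs are conditionally orthogonal, so $\mathrm E_t\Sigma^2\le2\cdot6^4\|\Delta\|^2$. It follows that $|\mathrm E_1T-\mathrm E_0T|\le R_T$. The left side of (12) is then at most $3R_T$. Since $2-\sinh1>0.8$, the theorem follows. ∎

In practice, Theorem 1 leads to the following procedure.

1. Before the field work, simulate the design on the raster and record the $k$ nearest plots of random unsampled pixels.
2. Evaluate $\rho$ from the inclusion probabilities of orders $k$ and $k+1$, and average $\min\{1,1/(n\rho)\}$ to approximate $\omega$.
3. If $\omega$ is small, collect the data and use (5).

If $\omega$ stays away from zero as the survey grows, one needs a different design, further validation plots, or an assumption about the landscape.

## 5 Examples

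**Stratified designs.** Divide $U$ into strata of equal size and take a simple random sample of $b$ plots from each. Suppose $j$ entries of $A$ lie in the stratum of $u$. If $j=b$, then $\rho(u,A)=0$. Otherwise $\rho(u,A)\ge(b-j)/b\ge1/(k+1)$.

Let $\vartheta$ be the $Q$-probability that all $b$ plots of a pixel's own stratum are among its $k$ nearest. Then
$$\vartheta\le\omega\le\vartheta+(k+1)/n.$$
For scores of full degree, Theorem 1 gives two cases.

- If $b\ge k+1$, then $R\asymp n^{-1/2}$ for every raster satisfying A2.
- If $b\le k$ and $n\to\infty$, then $R\to0$ if and only if $\vartheta\to0$.

Leave-one-out can fail even in the first case. Take $k=1$ and $b=2$. Let the strata be increasingly fine grids in widely separated unit intervals, with class 1 on the left half of each interval and class 2 on the right half.

A held-out plot is classified by its partner, so the leave-one-out error tends to $1/2$ as the number of strata grows. The map error in an interval is $1/2$ when both plots fall in the same half, and has mean $1/12$ otherwise. It therefore tends to $7/24$. Estimator (5) is within order $n^{-1/2}$ of the map error.

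**Determinantal designs.** Let $k=1$ and $k_0\ge3$. Take $U=\{0,\dots,L-1\}^d$, with coordinates as features, and let $n=m^d$, $m\ge2$, $L\ge n^2$. Use the determinantal design whose kernel projects onto the characters of $\mathbb Z_L^d$ with frequencies in $\{0,\dots,m-1\}^d$. For off-diagonal entries,
$$R\asymp n^{-1/3}\quad(d=1),\qquad R\asymp\sqrt{(\log n)/n}\quad(d=2).$$

To verify this, measure distances in units of $L/m$. The function $1-\rho$ is a product of normalized Fejér kernels, so $\rho\asymp\min(1,t^2)$ at periodic distance $t$. Put $h=n^{-1/3}$ if $d=1$, and $h=(n\log n)^{-1/4}$ if $d=2$.

In (10), use $|\Delta_{uv}|\le1$ for $t\le h$, and the Cauchy–Schwarz inequality with (3) for $t>h$. This gives
$$\delta\le Ch^d+Cn^{-1/2}\Big(1+\int_h^1t^{d-3}\,dt\Big)^{1/2},$$
which has the stated order.

Conversely, let $t$ now be Euclidean distance. By (1) and a union bound, $Q(u,v)\ge p/(2N)$ for $0<t\le c$. The kernel $\Delta=c\,e^{-t^2}/(1+t^2/h^2)$ is a multiple of a mixture of Gaussian kernels, so it lies in $\Gamma$ for $c\le1$. For small $c$ and large $n$,
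$$\|\Delta\|^2\le Cn\int_0^\infty t^{d+1}\Delta(t)^2\,dt\le1.$$
The value $\langle Q,\Delta\rangle$ is at least $ch$ for $d=1$ and at least $ch^2\log(1/h)$ for $d=2$. Theorem 2 gives both rates.

## 6 Discussion

A design which spreads the plots may suppress the very configurations on which the classifier relies. Under A1 and A2, Theorem 1 locates the limit. These configurations may be suppressed by any factor $o(n)$ and the map can still be assessed. If a fixed share of them is suppressed by a factor of order $n$ or more, no choice of folds, buffers, weights or resampling scheme gives uniform consistency.

The impossibility statement is a worst-case one. It does not exclude good estimates for landscapes known to be smooth or to satisfy an independence model. For $k>1$ we have determined when the minimax error vanishes, but not its exact order. The exponent in Theorem 1(b) is large, and the constants have not been optimized. The results concern the size of the estimation error and do not give its limiting distribution.

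Unequal inclusion probabilities and general clustered or systematic designs are outside A1. However, the proof of $R\ge c\delta$ in Theorem 2 applies to every design of fixed size $n<N$. For example, a systematic design selects one block of a partition of $U$. The matrix $\Delta_{uv}=\frac12\mathrm I(u,v\text{ lie in different blocks})$ is then feasible, so $\delta\ge1/2$. Finding a criterion which covers clustered designs as well remains open.
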